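# Interchanging the splittings in accelerated modulus-based iteration methods for symmetric positive definite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Accelerated modulus-based methods use two splittings of the system matrix $A=D-L-U$, and the two-step method of Huang and Ma interchanges them after every half step. We determine what the interchange achieves when $A$ is symmetric positive definite and the parameter matrix is $\Omega=\omega D$. The two-step Gauss–Seidel version converges R-linearly for every such linear complementarity problem, every initial vector and every $\omega>0$. If the nonlinear term is the gradient of a convex function, with Lipschitz constant $\ell\le 1$ relative to $D$, the sharp condition is $\omega>\ell$. For the two-step SOR version with $0<\alpha\le2$, the sharp threshold for linear problems is $\alpha\omega=|1-\alpha|$. The interchange is essential: for every $\omega>1$, the one-step Gauss–Seidel version has orbits of period three on linear problems with condition number arbitrarily close to one. On linear problems it does converge for every $\omega>0$ if $\|D^{-1/2}(U-L)D^{-1/2}\|_2<3\sqrt3$, and this constant is best possible.

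**Keywords** Complementarity problems · Accelerated modulus-based method · Two-step method · Lyapunov function · Periodic orbits

**Mathematics Subject Classification** 90C33 · 65F10 · 65K15

## 1 Introduction

We study the problem of finding $z\in R^n$ such that

$$z\ge0,\qquad w=Az+\Psi(z)\ge0,\qquad z^Tw=0, \tag{1.1}$$

where $A\in R^{n\times n}$ is symmetric positive definite (SPD) and $\Psi:R^n\to R^n$. We write $A=D-L-U$, where $D$, $-L$ and $-U$ are the diagonal, strictly lower and strictly upper triangular parts of $A$.

For $\Psi\equiv q$, (1.1) is a linear complementarity problem (LCP). SPD problems of this kind arise from contact and obstacle problems (Cottle et al. 1992). The projected SOR method and its symmetric version solve all of them, for every relaxation factor in $(0,2)$ (Cryer 1971; Mangasarian 1977).

Modulus-based methods replace the projection by an absolute value and introduce a positive diagonal parameter matrix $\Omega$. Without a splitting, the iteration converges on SPD LCPs for every positive scalar parameter, but each step solves a system with $\Omega+A$ (Dong and Jiang 2009). Bai (2010) avoided this by splitting $A$, and Zhang (2011) gave a two-step variant. Zheng and Yin (2013) used a second splitting to treat part of the absolute value implicitly. Their accelerated method includes the accelerated modulus-based Gauss–Seidel (AMGS) and SOR (AMSOR) methods. Li and Yin (2017) and Huang and Ma (2018) extended it to nonlinear problems. Huang and Ma also proposed a two-step accelerated method, in which the two splittings exchange roles after every half step.

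For positive definite matrices, the convergence theorems known to us for the accelerated methods assume norm bounds on individual steps, which restrict $A$ as well as $\Omega$ (Zheng and Yin 2013; Li and Yin 2017; Huang and Ma 2018; Miyamoto and Yamashita 2019). A recent survey is Kumar et al. (2026). The exceptions are special parameters for which the method coincides with a projected one, such as $\Omega=D$ for AMGS (Mezzadri 2019; Sengar et al. 2026, Proposition 3.1). Larger parameters matter, however. The $H_+$-matrix theory of Huang and Ma asks for $\Omega\ge D$, and their experiments use $\Omega=3D$ and $\Omega=5D$.

The two-step method was proposed to improve efficiency. We ask whether the interchange also changes the set of problems that the method can solve. It does. The following table gives the parameters for which the methods, with $\Omega=\omega D$ and relaxation parameter $\alpha$, converge on all SPD LCPs from all initial vectors.

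| | One-step | Two-step |
|---|---|---|
| AMGS | exactly when $0<\omega\le1$ | for every $\omega>0$ |
| AMSOR, $0<\alpha\le2$ | exactly when $\alpha-1<\alpha\omega\le1$ | if $\alpha\omega>\lvert1-\alpha\rvert$, and not if $\alpha\omega<\lvert1-\alpha\rvert$ |

Thus, for $\omega>1$, each AMGS sweep may cycle when repeated, although the alternation of the two sweeps always converges. No argument showing that each half step is a contraction can prove this. We use a Lyapunov function that involves two consecutive iterates. It also covers convex gradient nonlinearities of limited Lipschitz constant, and more general splittings. For the one-step AMGS method we find the sharp bound on $U-L$ under which every $\omega>0$ is admissible.

Our first energy inequality adapts the argument of Cryer and Mangasarian. The weighted summation in Sect. 4.1 is a multiplier argument in the sense of Zames and Falb (1968). Multipliers and short cycles have been used to analyze the heavy-ball method (Lessard et al. 2016; Pasechnyuk-Vilensky and Takáč 2026). The counterexamples exploit the unboundedness of triangular truncation, as Oswald (1994) did for SOR. There is also an analogy with multi-block ADMM, whose cyclic version can diverge (Chen et al. 2016) and where symmetric Gauss–Seidel sweeps are a remedy for suitably structured problems (Li et al. 2019).

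Section 2 recalls the methods and rewrites them in complementary variables. Section 3 treats the two-step method and Sect. 4 the one-step method. Section 5 contains examples, and Sect. 6 concludes.

## 2 Accelerated modulus-based iteration methods

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_S^2=v^TSv$. The symbol $\preceq$ denotes the semidefinite order, and $\le$ is entrywise.

Throughout, **$A$ is SPD and $\Psi=\nabla\phi$ is Lipschitz continuous, with $\phi:R^n\to R$ convex.** Then (1.1) has a unique solution $(z^*,w^*)$, and $z^*$ minimizes

$$f(z)=\tfrac12z^TAz+\phi(z)$$

over $R^n_+$. For a positive diagonal matrix $S$, we call $\ell\ge0$ a *Lipschitz constant relative to $S$* if $\|\Psi(u)-\Psi(v)\|_{S^{-1}}\le\ell\|u-v\|_S$ for all $u,v$.

**Lemma 2.1** (Nesterov 2004, Theorem 2.1.5) *If $\ell$ is a Lipschitz constant relative to $S$, then for all $u,v\in R^n$,*

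$$\phi(u)\le\phi(v)+(u-v)^T\Psi(v)+\tfrac\ell2\|u-v\|_S^2,$$
$$\|\Psi(u)-\Psi(v)\|_{S^{-1}}^2\le\ell\,(u-v)^T(\Psi(u)-\Psi(v)).$$

Let $A=M_1-N_1=M_2-N_2$, let $\Omega$ be a positive diagonal matrix, and let $\gamma>0$.

**Algorithm 2.1** (one-step method; Zheng and Yin 2013; Huang and Ma 2018) Given $x^0\in R^n$, for $k=0,1,\dots$ put $z^k=(|x^k|+x^k)/\gamma$ and obtain $x^{k+1}$ from

$$(M_1+\Omega)x^{k+1}=N_1x^k+(\Omega-M_2)|x^k|+N_2|x^{k+1}|-\gamma\Psi(z^k). \tag{2.1}$$

**Algorithm 2.2** (two-step method; Huang and Ma 2018, Algorithm 3.1) Use (2.1) for even $k$. For odd $k$, use (2.1) with $(M_1,N_1)$ and $(M_2,N_2)$ interchanged.

We thus count each half step as a step. A method *converges* on a problem if every step is uniquely solvable and $z^k\to z^*$ for every $x^0$. The AMSOR methods use

$$M_1=\tfrac1\alpha D-L,\qquad M_2=D-U\qquad(\alpha>0),$$

and AMGS is the case $\alpha=1$.

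Define

$$S=M_1+N_2=M_2+N_1,\qquad K=N_1-N_2.$$

Interchanging the splittings preserves $S$ and reverses the sign of $K$. Accordingly, put $K_k=K$ for Algorithm 2.1 and $K_k=(-1)^kK$ for Algorithm 2.2. **We assume that $S$ is a positive diagonal matrix.** This holds for AMSOR, where

$$S=\tfrac1\alpha D,\qquad K=\left(\tfrac1\alpha-1\right)D+U-L. \tag{2.2}$$

Finally, put

$$y^k=(|x^k|-x^k)/\gamma,\qquad d^k=z^{k+1}-z^k,\qquad \Delta_k=\|x^{k+1}-x^k\|.$$

The vectors $y^k$ and $z^k$ are nonnegative and have disjoint supports. The solution corresponds to $y^*=\Omega^{-1}w^*$ and $x^*=\gamma(z^*-y^*)/2$.

**Lemma 2.2** *Step $k$ of either algorithm is equivalent to*

$$(\Omega+S)y^{k+1}+(\Omega-S)y^k=A(z^{k+1}+z^k)+(\Omega+K_k)d^k+2\Psi(z^k). \tag{2.3}$$

*It is uniquely solvable if $\Omega+A+K_k$ has a positive definite symmetric part, or is triangular with positive diagonal.*

*Proof* Substitute $x=\gamma(z-y)/2$ and $|x|=\gamma(z+y)/2$ into (2.1), and use $M_1-N_2=A+K$ and $M_2-N_1=A-K$. This gives (2.3). For given $x^k$, (2.3) is an LCP for the complementary pair $z^{k+1}$, $(\Omega+S)y^{k+1}$, with matrix $\Omega+A+K_k$. In both stated cases this is a P-matrix, so the LCP has a unique solution (Cottle et al. 1992). □

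**Lemma 2.3** *Let $\ell$ be a Lipschitz constant relative to $S$. The iterates of either algorithm satisfy*

$$2f(z^{k+1})-2f(z^k)+(d^k)^T(\Omega+K_k-\ell S)d^k\le (z^{k+1})^T(\Omega-S)y^k-(z^k)^T(\Omega+S)y^{k+1}. \tag{2.4}$$

*Moreover, there is a constant $C$, independent of $k$ and $m$, such that*

$$\|x^k-x^*\|\le C\Delta_k,\qquad 0\le f(z^k)-f(z^*)\le C\Delta_k^2, \tag{2.5}$$

$$\sum_{k\ge m}\Delta_k^2\le C\Big(\Delta_m^2+\sum_{k\ge m}\|d^k\|^2\Big). \tag{2.6}$$

*In particular, $x^k\to x^*$ whenever $\sum_k\|d^k\|^2<\infty$.*

*Proof* Multiply (2.3) by $(d^k)^T$. Complementarity and the first inequality of Lemma 2.1 give (2.4).

Next, let $r^k=\nabla f(z^k)-\Omega y^k$. By (2.3),

$$2r^k=(\Omega+S)(y^{k+1}-y^k)-(\Omega+A+K_k)d^k,$$

so $\|r^k\|=O(\Delta_k)$. We have $\nabla f(z^*)=\Omega y^*$ and $-(z^k-z^*)^T\Omega(y^k-y^*)\ge(z^k)^Tw^*\ge0$. Therefore

$$(z^k-z^*)^Tr^k\ge\lambda_{\min}(A)\|z^k-z^*\|^2+(z^k)^Tw^*.$$

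It follows that $\|z^k-z^*\|=O(\Delta_k)$ and $(z^k)^Tw^*=O(\Delta_k^2)$. The definition of $r^k$ then gives $\|y^k-y^*\|=O(\Delta_k)$. Since $f(z^k)-f(z^*)\le(z^k)^Tw^*+O(\|z^k-z^*\|^2)$, we obtain (2.5).

Finally, subtracting two consecutive instances of (2.3) gives

$$\|y^{k+2}-y^{k+1}\|\le\theta\|y^{k+1}-y^k\|+O(\|d^k\|+\|d^{k+1}\|),$$

where $\theta=\|(\Omega+S)^{-1}(\Omega-S)\|<1$. Young's convolution inequality yields (2.6). □

If $\Omega\le S$, the right-hand side of (2.4) is nonpositive, and the classical descent argument applies. Otherwise its first term can increase $f$. The next two sections deal with this term.

## 3 Convergence analysis of the two-step method

### 3.1 The convergence theorem

**Theorem 3.1** *Let $A$ be SPD and let $S=M_1+N_2$ be a positive diagonal matrix. Let $\Psi$ be the gradient of a convex function, with Lipschitz constant $\ell$ relative to $S$. Suppose that $H=(K+K^T)/2$ satisfies $-\kappa S\preceq H\preceq\kappa S$. Let $\eta_-$ and $\eta_+$ be the smallest and largest diagonal entries of $S^{-1}\Omega$, and assume that*

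$$\eta_+\le1\qquad\text{or}\qquad\eta_-\ge\max\{1,\eta_+-2\}. \tag{3.1}$$

*Put $\lambda=\max\{0,(\eta_+-1)/2\}$. If*

$$c:=\eta_--\kappa\sqrt{1+4\lambda^2}-\ell\left(1+\tfrac\lambda2\right)>0, \tag{3.2}$$

*then Algorithm 2.2 is well defined, and $x^k\to x^*$ and $z^k\to z^*$ R-linearly for every $x^0\in R^n$.*

No condition is placed on the skew-symmetric part of $K$. Condition (3.1) always holds when $\Omega$ is a multiple of $S$.

*Proof* Replace $y,z$ by $S^{1/2}y,S^{1/2}z$, and multiply (2.3) by $S^{-1/2}$. We may then assume that $S=I$. Since $\eta_->\kappa$, Lemma 2.2 shows that every step is uniquely solvable. Put

$$\epsilon_k=(-1)^k,\qquad Q_k=(d^k)^T(\Omega+\epsilon_kH)d^k\ge0.$$

Inequality (2.4) reads

$$2f(z^{k+1})-2f(z^k)+Q_k-\ell\|d^k\|^2\le(z^{k+1})^T(\Omega-I)y^k-(z^k)^T(\Omega+I)y^{k+1}. \tag{3.3}$$

*Step 1: a second energy inequality.* Suppose that $\lambda>0$, so that $\Omega\ge I$ by (3.1). For $k\ge1$ put

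$$s^k=z^{k+1}-z^{k-1}=d^k+d^{k-1},\qquad g^k=\Psi(z^k)-\Psi(z^{k-1}).$$

Subtract (2.3) at $k-1$ from (2.3) at $k$. Because $K_{k-1}=-K_k$, the result is

$$(\Omega+I)y^{k+1}-2y^k-(\Omega-I)y^{k-1}=(A+\epsilon_kK)s^k+\Omega(d^k-d^{k-1})+2g^k. \tag{3.4}$$

Multiply by $(s^k)^T$. By complementarity, the left-hand side becomes

$$-(z^{k-1})^T(\Omega+I)y^{k+1}-(z^{k+1})^T(\Omega-I)y^{k-1}+2(z^{k-1}-z^{k+1})^Ty^k,$$

and its first two terms are nonpositive. On the right-hand side, $(s^k)^TAs^k\ge0$. The skew-symmetric part of $K$ drops out, and

$$\epsilon_k(s^k)^TKs^k+(s^k)^T\Omega(d^k-d^{k-1})=Q_k-Q_{k-1}+2\epsilon_k(d^k)^THd^{k-1}.$$

If $\ell>0$, the second inequality of Lemma 2.1 gives

$$2(s^k)^Tg^k\ge2(d^k)^Tg^k+\tfrac2\ell\|g^k\|^2\ge-\tfrac\ell2\|d^k\|^2.$$

If $\ell=0$, then $g^k=0$. In both cases

$$Q_k-Q_{k-1}+2\epsilon_k(d^k)^THd^{k-1}-\tfrac\ell2\|d^k\|^2\le2(z^{k-1})^Ty^k-2(z^{k+1})^Ty^k. \tag{3.5}$$

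*Step 2: the Lyapunov function.* Add $\lambda$ times (3.5) to (3.3). If $\lambda=0$, use (3.3) alone. By (3.1),

$$\Omega-I\le2\lambda I\le\Omega+I.$$

Hence the right-hand side of the sum is at most $2\lambda\big[(z^{k-1})^Ty^k-(z^k)^Ty^{k+1}\big]$. The nonnegative quantity

$$V_k=2\big(f(z^k)-f(z^*)\big)+\lambda Q_{k-1}+2\lambda(z^{k-1})^Ty^k$$

therefore satisfies

$$V_{k+1}-V_k+\Big(\eta_--\ell\big(1+\tfrac\lambda2\big)\Big)\|d^k\|^2+\epsilon_k(d^k)^TH(d^k+2\lambda d^{k-1})\le0. \tag{3.6}$$

*Step 3: summation.* Fix $1\le m\le N$. On the index set $\{m-1,\dots,N\}$, let $E=\operatorname{diag}(\epsilon_k)$. Let $B$ be the symmetric tridiagonal matrix with zero diagonal and $B_{k,k-1}=\epsilon_k$. Then $EB=-BE$ and $\|B\|\le2$, so

$$(E+\lambda B)^2=I+\lambda^2B^2\preceq(1+4\lambda^2)I.$$

Let $\mathbf d$ be the vector obtained by stacking $d^{m-1},\dots,d^N$. The sum over $m\le k\le N$ of the last term in (3.6) equals

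$$\mathbf d^T\big((E+\lambda B)\otimes H\big)\mathbf d-\epsilon_{m-1}(d^{m-1})^THd^{m-1}.$$

This is at least $-\kappa\sqrt{1+4\lambda^2}\,\|\mathbf d\|^2-\kappa\|d^{m-1}\|^2$. Sum (3.6), use $V_{N+1}\ge0$, and let $N\to\infty$. We obtain

$$c\sum_{k\ge m}\|d^k\|^2\le V_m+\kappa\big(1+\sqrt{1+4\lambda^2}\big)\|d^{m-1}\|^2. \tag{3.7}$$

By Lemma 2.3, $x^k\to x^*$.

*Step 4: the rate.* Complementarity gives

$$(z^{m-1})^Ty^m\le-(d^{m-1})^T(y^m-y^{m-1})=O(\Delta_{m-1}^2).$$

Together with (2.5), this shows that $V_m=O(\Delta_{m-1}^2+\Delta_m^2)$. Put $\mathcal E_m=\sum_{k\ge m}\Delta_k^2$. By (2.6) and (3.7), there is a constant $C$ such that

$$\mathcal E_{m+1}\le\mathcal E_m\le C(\Delta_{m-1}^2+\Delta_m^2)=C(\mathcal E_{m-1}-\mathcal E_{m+1}).$$

Thus $\mathcal E_{m+1}\le\frac C{1+C}\mathcal E_{m-1}$, and (2.5) gives R-linear convergence. □

**Corollary 3.1** *Let $A$ be SPD, let $\Omega=\omega D$, and let $\Psi$ be the gradient of a convex function, with Lipschitz constant $\ell$ relative to $D$. The two-step AMSOR method converges R-linearly if*

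$$|1-\alpha|+\alpha\ell\le1\qquad\text{and}\qquad\alpha\omega>|1-\alpha|+\alpha\ell.$$

*In particular:*

1. *On every SPD LCP, the two-step AMGS method converges for every $\omega>0$.*
2. *If $\ell\le1$, the two-step AMGS method converges for every $\omega>\ell$.*
3. *On every SPD LCP, the two-step AMSOR method converges if $0<\alpha\le2$ and $\alpha\omega>|1-\alpha|$.*

*Proof* By (2.2), Theorem 3.1 applies with $\eta_\pm=\eta:=\alpha\omega$, with $\kappa=|1-\alpha|$, and with $\alpha\ell$ in place of $\ell$. For $\eta\le1$, (3.2) is the second hypothesis. For $\eta>1$, both $\sqrt{1+4\lambda^2}=\sqrt{1+(\eta-1)^2}$ and $1+\lambda/2=(\eta+3)/4$ are smaller than $\eta$. So (3.2) follows from the first hypothesis. □

**Remark 3.1** If $M_2=M_1^T$, then $K$ is skew-symmetric and $\kappa=0$. So Algorithm 2.2 converges on every SPD LCP whenever $S=M_1+M_1^T-A$ is a positive diagonal matrix and $\Omega$ is a positive multiple of $S$. This includes $M_1=M_2^T=\frac1\alpha D-L$ for all $0<\alpha<2$ and all $\Omega=\omega D$. For two-step AMGS on SPD LCPs, Theorem 3.1 also covers every positive diagonal $\Omega$ with $\Omega\le D$ or $D\le\Omega\le3D$.

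**Remark 3.2** The interchange is what produces (3.4). For the one-step AMGS method, the term $\epsilon_kKs^k$ is replaced by $K(d^k-d^{k-1})$. Multiplication by $(s^k)^T$ then leaves $2(d^{k-1})^TKd^k$, which has no sign. Section 4 shows that this term can destroy convergence.

### 3.2 Sharpness of the parameter ranges

**Lemma 3.1** *Let $G:R\to R$ be continuous, and affine near a fixed point $x^*$ with slope of modulus at least one. Then some orbit of $G$ does not converge to $x^*$.*

*Proof* We have $G(G(x))\ge x$ for $x$ slightly larger than $x^*$. So either $G\circ G$ has a fixed point in $(x^*,\infty)$, or $G(G(x))>x$ on that whole interval. Either alternative gives the required orbit. □

**Theorem 3.2** *Let $\Omega=\omega D$ with $\omega>0$.*

1. *If $\omega\le\ell$, the two-step AMGS method does not converge for $n=1$, $A=1$, $\Psi(z)=\ell z-1$.*
2. *If $\alpha\omega<|1-\alpha|$, there is an SPD LCP on which the two-step AMSOR method does not converge.*

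*Proof* In the examples below $z^*>0$, so $z^k\to z^*$ is equivalent to $x^k\to x^*$.

1. Near $x^*$, each step is affine with slope $(\omega-1-2\ell)/(\omega+1)\le-1$. Apply Lemma 3.1 to the composition of two steps.

2. We use matrices with $D=I$ and take $q=-A\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. Then $z^*=\mathbf 1$. Put

$$p_1=\omega+\tfrac1\alpha-1,\qquad p_2=\omega-\tfrac1\alpha+1.$$

We have $p_1>-1$, and the hypothesis says that $p_1p_2<0$. If $p_2\le-1$, take $n=1$ and $x^0=x^*$. The second step is then

$$(1+p_2)z^2-(\omega+1/\alpha)y^2=1+p_2,$$

where the superscripts are step indices, and this has more than one solution. So assume that $p_2>-1$. By Lemma 2.2 all steps are then uniquely solvable.

As long as the iterates are positive, (2.3) consists of a forward SOR sweep with factor $a_1$ and a backward SOR sweep with factor $a_2$, where $a_j=2/(1+p_j)$. Put $\theta_j=1-a_j$ and $\theta=\theta_1\theta_2$. One of $|\theta_1|,|\theta_2|$ is larger than one, and the other is smaller than one. If $|\theta|\ge1$, apply Lemma 3.1 with $n=1$.

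Now let $|\theta|<1$, and let $T(A)$ be the error matrix of the two linear sweeps. Take

$$u=(1,0)^T,\qquad v=(1,1)^T/\sqrt2,\qquad G=[v,u,\dots,u,v],$$

with $N$ copies of $u$, and put $A_1=G^TG$. Relaxing coordinate $i$ with factor $a_j$ multiplies the error by $I-a_je_ie_i^TA_1$. With $R_j(g)=I-a_jgg^T$, we have

$$G(I-a_je_ie_i^TA_1)=R_j(Ge_i)\,G.$$

Since $G$ has rank two, the spectrum of $T(A_1)$ contains that of

$$\widehat T=R_2(v)R_2(u)^NR_2(v)\,R_1(v)R_1(u)^NR_1(v).$$

Using $R_1(v)R_2(v)=R_2(v)R_1(v)=I-(1-\theta)vv^T$ and $R_j(u)^N=\operatorname{diag}(\theta_j^N,1)$, we find

$$\operatorname{tr}\widehat T=\frac{(1+\theta)^2}4(1+\theta^N)+\frac{(1-\theta)^2}4(\theta_1^N+\theta_2^N).$$

This is unbounded in $N$. Fix $N$ so that the spectral radius of $T(A_1)$ exceeds one.

The matrices $A_\mu=(1-\mu)I+\mu A_1$ are SPD for $0\le\mu<1$, and $T(A_0)=\theta I$. By continuity, $T(A_\mu)$ has spectral radius exactly one for some $\mu\in(0,1)$. The real or imaginary part of a corresponding eigenvector generates a bounded error sequence that does not tend to zero. If its amplitude is small, all iterates are positive, so they are the iterates of Algorithm 2.2. □

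## 4 Convergence analysis of the one-step method

In this section $\Psi\equiv q$, and we consider Algorithm 2.1 with the AMSOR splittings and $\Omega=\omega D$. It is always well defined, by Lemma 2.2. Put

$$\eta=\alpha\omega,\qquad p=\omega+\frac1\alpha-1,\qquad t=\frac{\eta-1}{\eta+1},\qquad\nu(A)=\|D^{-1/2}(U-L)D^{-1/2}\|.$$

After scaling to $D=I$, and with $J=U-L$, equation (2.3) becomes

$$(p+1)(y^{k+1}+ty^k)=A(z^{k+1}+z^k)+2q+(pI+J)d^k. \tag{4.1}$$

### 4.1 A sufficient condition

**Theorem 4.1** *Let $A$ be SPD, $\Psi\equiv q$ and $p>0$. The one-step AMSOR method converges if $\eta\le1$, or if $\eta>1$ and*

$$\nu(A)<\frac{2p\sqrt\eta}{\eta-1}. \tag{4.2}$$

*Proof* Assume that $D=I$. By Lemma 2.3, it suffices to prove that $\sum\|d^k\|^2<\infty$. For $\eta\le1$ this follows from (2.4), which gives $2f(z^{k+1})+p\|d^k\|^2\le2f(z^k)$.

Let $\eta>1$. Then $0<t<1$, and (4.2) is equivalent to

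$$c:=p-t\sqrt{p^2+\nu(A)^2}>0.$$

Fix $N\ge2$. Define $\xi^k=0$ for $k\ge N$, and $\xi^k=d^k-t\xi^{k+1}$ for $k=N-1,\dots,0$. Put $X^2=\sum_k\|\xi^k\|^2$. We multiply (4.1) by $(\xi^k)^T$ and sum over $0\le k<N$.

On the left, $(d^k)^Ty^{k+1}\le0$ gives

$$\sum_k(\xi^k)^T(y^{k+1}+ty^k)=\sum_k(d^k)^Ty^{k+1}+t(\xi^0)^Ty^0\le tX\|y^0\|.$$

Since $J$ is skew-symmetric, $\|pI+J\|=\sqrt{p^2+\nu(A)^2}$. Hence

$$\sum_k(\xi^k)^T(pI+J)(\xi^k+t\xi^{k+1})\ge cX^2.$$

It remains to treat $b^k=A(z^{k+1}+z^k)+2q$. We have

$$(d^k)^Tb^k=2f(z^{k+1})-2f(z^k),\qquad b^k-b^{k-1}=A(d^k+d^{k-1}),$$

and $(1+t)\xi^k=d^k+t(\xi^k-\xi^{k+1})$. Summation by parts gives

$$(1+t)\sum_k(\xi^k)^Tb^k=2f(z^N)-2f(z^0)+t(\xi^0)^Tb^0+t(\xi^1)^TAd^0+t\sum_{k\ge1}(\xi^k+\xi^{k+1})^TA(\xi^k+t\xi^{k+1}).$$

The last sum is nonnegative, because its $k$th term equals

$$\tfrac{1+t}2\|\xi^k+\xi^{k+1}\|_A^2+\tfrac{1-t}2\big(\|\xi^k\|_A^2-\|\xi^{k+1}\|_A^2\big).$$

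Since $f(z^N)\ge f(z^*)$, these estimates give $cX^2\le C(1+X)$ with $C$ independent of $N$. So $X$ is bounded, and so is $\sum_{k<N}\|d^k\|^2\le(1+t)^2X^2$. □

### 4.2 Periodic orbits and the optimal constant

For $p>0$ and $\eta>1$, define

$$\nu_3=\frac{p(\eta+3)}{\sqrt3\,(\eta-1)}.$$

This equals the bound in (4.2) when $\eta=3$.

**Lemma 4.1** *Let $p>0$, $\eta>1$ and $n\equiv1\pmod3$. Let $A$ be the symmetric circulant matrix with entries $a_{il}=c_{(i-l)\bmod n}$, where $c_0=1$ and $c_j=c_{n-j}$. For $r=0,1,2$, let $\Gamma_r$ be the sum of the $c_j$ with $1\le j<n$ and $j\equiv r\pmod3$. If*

$$\Gamma_2-\Gamma_0\ge\tfrac12+\tfrac{\sqrt3}2\nu_3, \tag{4.3}$$

*then, for a suitable $q=q_0\mathbf 1$, the one-step AMSOR method has an orbit on which $z^k$ has least period three.*

*Proof* The constant $\gamma$ only scales $x$, so take $\gamma=2$. Number the coordinates $0,\dots,n-1$, and list the iterates in the order of computation: $u_{kn+i}=x_i^k$. Write $u^\pm=\max\{\pm u,0\}$. Then (4.1) is the scalar recurrence

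$$(p+1)u_m=(p-1)u_{m-n}^++(p+1)t\,u_{m-n}^--2h_m,\qquad h_m=q_0+\sum_{j=1}^{n-1}c_ju_{m-j}^+.$$

We seek a solution with $u_m=1,-v_1,-v_2$ for $m\equiv0,1,2\pmod3$, where $v_1,v_2\ge0$. For such a sequence, $u_{m-n}=u_{m-1}$ and $h_m=q_0+\Gamma_{m\bmod3}$. The substitution $j\mapsto n-j$ shows that $\Gamma_1=\Gamma_0$. The recurrence therefore reduces to

$$2(q_0+\Gamma_0)=(p+1)(tv_2-1)=p-1+(p+1)v_1,$$
$$2(q_0+\Gamma_2)=(p+1)(v_2+tv_1).$$

For any $v_1\ge0$, the first line determines $q_0$ and $v_2=\big(v_1+\frac{2p}{p+1}\big)/t>0$. The second line then becomes

$$\Gamma_2-\Gamma_0=\frac12+p\Big(\frac1t-\frac12\Big)+\frac{p+1}2\Big(t+\frac1t-1\Big)v_1.$$

Since $p(1/t-1/2)=\sqrt3\,\nu_3/2$, condition (4.3) gives a solution $v_1\ge0$. Each coordinate of $x^k$ then runs through the values $1,-v_1,-v_2$. □

**Theorem 4.2** *Let $p>0$, $\eta>1$, $0<\delta\le1$ and $\bar\nu>\nu_3+(1-\delta)/\sqrt3$. There is an SPD LCP with*

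$$D=I,\qquad\|A-I\|<\delta,\qquad\nu(A)<\bar\nu,$$

*on which the one-step AMSOR method has an orbit of period three.*

*Proof* Let $\varsigma=e^{2\pi\mathrm i/3}$, and let

$$\mathcal R=\{\zeta\in\mathbb C:\ |\operatorname{Re}\zeta-1|<\delta,\ |\operatorname{Im}\zeta|<\bar\nu\}.$$

We first construct a real polynomial $P$ with $P(0)=1$ that maps the unit circle into $\mathcal R$ and satisfies

$$\tfrac1{\sqrt3}\operatorname{Re}P(\varsigma)+\operatorname{Im}P(\varsigma)<-\nu_3. \tag{4.4}$$

By the assumption on $\bar\nu$, some $\beta\in\mathcal R$ satisfies (4.4) in place of $P(\varsigma)$. Let $F$ be the conformal map of the unit disk onto $\mathcal R$ with $F(0)=1$ and $F'(0)>0$. By symmetry, its Taylor coefficients are real. Write $\beta=F(re^{\mathrm i\vartheta})$ with $0\le r<1$.

As $s$ runs through $(-1,1)$, the number $(\varsigma-s)/(1-s\varsigma)$ runs through the open upper unit semicircle. Hence one of the functions

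$$B(\zeta)=\pm\zeta,\qquad B(\zeta)=\pm\zeta\,\frac{\zeta-s}{1-s\zeta}$$

satisfies $B(\varsigma)=e^{\mathrm i\vartheta}$. The function $F(rB(\zeta))$ is analytic in a neighborhood of the closed unit disk and maps that disk into $\mathcal R$. It has real Taylor coefficients, and its values at $0$ and $\varsigma$ are $1$ and $\beta$. A Taylor polynomial of sufficiently high degree is the required $P$.

Write $P(\zeta)=1+2\sum_{j=1}^mc_j\zeta^j$. Choose $n>2m$ with $n\equiv1\pmod3$. Put $c_0=1$, $c_{n-j}=c_j$ for $1\le j\le m$, and $c_j=0$ for $m<j<n-m$. Let $A$ be the corresponding circulant matrix. Its eigenvalues are $\operatorname{Re}P(\zeta)$ with $\zeta^n=1$. Thus $\|A-I\|<\delta$, and $A$ is SPD.

The matrix $J$ has entries $\operatorname{sgn}(i-l)a_{il}$, so it is skew-circulant. For $\zeta^n=-1$, the vector $(\zeta^{-l})_l$ is an eigenvector of $J$ with eigenvalue

$$\sum_{j=1}^{n-1}c_j\zeta^j=\sum_{j=1}^mc_j(\zeta^j-\zeta^{-j})=\mathrm i\operatorname{Im}P(\zeta).$$

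These $n$ vectors are orthogonal, so $\nu(A)<\bar\nu$.

Finally, let $\sigma_r$ be the sum of the $c_j$ with $1\le j\le m$ and $j\equiv r\pmod3$. Then $\Gamma_0=\sigma_0+\sigma_1$ and $\Gamma_2=2\sigma_2$, while

$$P(\varsigma)=1+2\sigma_0-\sigma_1-\sigma_2+\mathrm i\sqrt3(\sigma_1-\sigma_2).$$

Therefore

$$\Gamma_2-\Gamma_0=\tfrac12-\tfrac12\operatorname{Re}P(\varsigma)-\tfrac{\sqrt3}2\operatorname{Im}P(\varsigma).$$

So (4.4) implies (4.3), and Lemma 4.1 applies. □

**Corollary 4.1** *Let $\Omega=\omega D$ with $\omega>0$.*

1. *The one-step AMSOR method converges on all SPD LCPs if and only if $\alpha-1<\alpha\omega\le1$. For AMGS this means $\omega\le1$.*
2. *On an SPD LCP with $\nu(A)<3\sqrt3$, the one-step AMGS method converges for every $\omega$. The constant $3\sqrt3$ cannot be increased.*

*Proof* 1. The two inequalities say that $p>0$ and $\eta\le1$. They are sufficient by Theorem 4.1. If $p\le0$, take $n=1$, $A=1$ and $q=-1$. The slope at $x^*$ is $(p-1)/(p+1)\le-1$, and Lemma 3.1 applies. If $p>0$ and $\eta>1$, use Theorem 4.2.

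2. For AMGS we have $p=\eta=\omega$. The bound in (4.2) is $2\omega^{3/2}/(\omega-1)$, whose minimum over $\omega>1$ is $3\sqrt3$, attained at $\omega=3$. At this value $\nu_3=3\sqrt3$, so Theorem 4.2 with $\delta=1$ proves sharpness. □

**Remark 4.1** Suppose that the SPD matrix $A$ has an $m\times m$ block partition whose diagonal blocks are diagonal matrices, as in an $m$-color ordering. Then $\nu(A)\le\cot(\pi/(2m))$.

Indeed, take $D=I$ and write $A=G^TG$ with $G=[G_1,\dots,G_m]$. The matrix $\mathcal G=\operatorname{diag}(G_1,\dots,G_m)$ is an isometry, and $J=\mathcal G^T(\Sigma\otimes I)\mathcal G$ with $\Sigma_{il}=\operatorname{sgn}(i-l)$. The eigenvalues of the skew-symmetric matrix $\Sigma$ are $(1+\zeta)/(1-\zeta)$ with $\zeta^m=-1$, which gives the bound.

Since $\cot(\pi/16)<3\sqrt3$, the one-step AMGS method converges for every $\omega>0$ on all SPD LCPs ordered with at most eight colors. This includes all those of order $n\le8$.

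## 5 Examples

Both examples are verified analytically.

**Example 5.1** Consider AMGS with $\omega>1$. Let $n\ge4$ with $n\equiv1\pmod3$, and put

$$\varphi=\frac{2\pi(n+2)}{3n},\qquad a_{ii}=1,\qquad a_{il}=\mu\cos((i-l)\varphi)\quad(i\ne l),\qquad0<\mu<1.$$

The matrix $A$ is circulant. It is SPD, being the sum of $(1-\mu)I$ and a Gram matrix. Summing the cosines gives

$$\Gamma_2=\mu b,\qquad\Gamma_0=-\frac{\mu(1+b)}2,\qquad\text{where}\quad b=\frac{-1}{1+2\cos\varphi}\ge\frac{\sqrt3\,n}{4\pi}.$$

So (4.3) holds for some $\mu<1$ whenever $n>4\pi\nu_3/3$. On the other hand, Theorem 4.1 and Remark 4.1 give convergence on all SPD LCPs of order $n\le\pi/(\omega-1)$. Hence, as $\omega\downarrow1$, the least dimension in which the one-step method can fail has exact order $1/(\omega-1)$.

For $\Omega=3D$ we have $4\pi\nu_3/3=4\sqrt3\,\pi<22$. Take $n=22$, $\varphi=8\pi/11$, $\gamma=2$ and

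$$\mu=\frac{10}{3b+1}\approx0.936,\qquad q=\Big(1+\frac{\mu(1+b)}2\Big)\mathbf 1\approx2.979\cdot\mathbf 1.$$

Since $q>0$, the solution is $z^*=0$. A coordinate is updated by $x_i\leftarrow(|x_i|-h_i)/2$, where $h_i=q_i+\sum_{l\ne i}a_{il}z_l$ uses the latest values. Start from

$$x^0=(1,0,-3,1,0,-3,\dots,1)^T.$$

Then $h_i=6$ when the current value of $x_i$ is $0$, and $h_i=1$ otherwise. Under the one-step method, every coordinate follows the cycle $1\to0\to-3\to1$ forever. Under the two-step method, $z^k\to0$ R-linearly by Corollary 3.1.

**Example 5.2** The first test problem of Huang and Ma (2018) has the five-point Laplacian on an $m\times m$ grid, with $D=4I$ and $\Psi_i(z)=z_i/(1+z_i)$. Only values on $R^n_+$ enter the iteration, so we may set $\Psi_i=0$ for $z_i<0$. Then $\Psi$ is a convex gradient with $\ell=1/4$ relative to $D$.

Their $H_+$-matrix theorem for the two-step method requires $A-I$ to be a nonsingular M-matrix, which fails for $m\ge4$. Corollary 3.1 applies on every grid. The two-step AMGS method converges for all $\omega>1/4$. The two-step AMSOR method converges whenever $0<\alpha\le8/5$ and $\omega>|1/\alpha-1|+1/4$.

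## 6 Conclusions

For SPD linear complementarity problems and $\Omega=\omega D$, interchanging the two splittings enlarges the range of guaranteed convergence of AMGS from $0<\omega\le1$ to all $\omega>0$, and a half step costs the same as a step of the one-step method. The reason is that the interchange removes the skew-symmetric matrix $U-L$ from a second energy inequality. Without the interchange, all parameters remain admissible when $\nu(A)<3\sqrt3$, and no larger constant has this property.

Our results concern convergence. They do not compare the speeds of the two methods, and we do not claim that the periodic orbits are attracting. For the two-step method, we have not decided the boundary case $\alpha\omega=|1-\alpha|$, diagonal matrices $\Omega$ that violate (3.1), or the exact parameter range when $\ell>1$.
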